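# The Critical Discount Factor of Robust Successor Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust successor features transfer across transition kernels by making the value estimate linear in the weights of the dynamics. They are trained by temporal-difference (TD) learning on randomly drawn tasks. We ask which distributions of training tasks make this procedure converge. The answer is nontrivial even with one table entry per state and a single action: on a $2\times2$ grid of training dynamics, an eight-state problem diverges at $\gamma=0.98$. We associate $k$ matrices with a training distribution over $k$ weights. The exact critical discount factor, over all state spaces and basis kernels, is the reciprocal of their $L_1$ joint spectral radius. We then prove that this radius exceeds one by an amount comparable to their largest commutator. Consequently, training is stable at every discount factor exactly when the distribution has a Gaussian cubature rule. For symmetric distributions away from the boundary, the longest safe horizon is inversely proportional to the *area* spanned by the training dynamics.

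## 1 Introduction

Successor features (SFs) (Barreto et al., 2017; Borsa et al., 2018) let a reinforcement learning agent evaluate a policy under a new reward with one inner product. *Robust successor features* (Nikulski et al., 2026) extend this idea to kernels that are linear in a weight vector $\mathbf p\in\mathbb R^k$, predicting values as $\mathbf p^\top\tilde\tau\,\mathbf w$. Their transfer guarantee is stated in terms of the error of the learned $\tilde\tau$. Whether the training algorithm converges, and to what, is not analyzed.

The two kinds of weights behave differently in training. Values are linear in $\mathbf w$, so sharing parameters across rewards involves no approximation. Values are not linear in $\mathbf p$. Each Bellman backup multiplies the estimate by another factor of $\mathbf p$, and regression projects the product back onto linear functions. That projection is determined by the training tasks.

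Projected backups are known to be able to diverge (Baird, 1995; Tsitsiklis and Van Roy, 1997). There is an exact stability test for a given MDP (Perdomo et al., 2023), but it requires the transition kernel. There is also a sufficient condition that ignores the kernel (Gordon, 1995), but it can be very conservative here. We give an exact criterion that depends on the training tasks alone. Our contributions are:

- An **exact threshold**. Training is stable on every problem if $\gamma\varrho<1$, where $\varrho$ is a joint spectral radius built from the first three moments of the training distribution. If $\gamma\varrho>1$, one problem defeats both target networks and online TD with any fixed positive definite preconditioner (Thm. 1).
- A **commutator law**. The excess $\varrho-1$ is bounded above and below by multiples of an explicit commutator norm (Thm. 2). This holds for any positive definite matrices that sum to the identity.
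- A **classification of training distributions**. We identify those that are always safe and what is learned from them (Cor. 1), derive the area law (Cor. 2), and show that the threshold can be as low as order $k^{-1/2}$, but no lower (Prop. 2).

**Structure.** Section 2 fixes the learning rules, Section 3 introduces $\varrho$, and Section 4 states the results. Examples and a discussion follow. Proofs are in Appendix A and related work is in Appendix B.

**Notation.** The simplex in $\mathbb R^k$ is $\Delta_k$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $[X,Y]=XY-YX$. For a word $\omega=i_1\cdots i_n$ over $\{1,\dots,k\}$, we put $A_\omega=A_{i_1}\cdots A_{i_n}$.

## 2 Preliminaries

### 2.1 Robust Successor Features

Consider finite MDPs with discount $\gamma<1$ and kernels $\mathcal P_{\mathbf p}(s'|s,a)=\varphi(s,a,s')^\top\mathbf p$. Every $\mathbf p\in\Delta_k$ is a valid task, so each coordinate $\varphi_i$ is itself a kernel. We take a scalar reward feature $\phi$ with weight $\mathbf w=1$.

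Fix a reference task, with dynamics weights $\mathbf q\in\Delta_k$ and policy $\pi$. For $x=(s,a)$ and $x'=(s',a')$, let
$$P_i(x'|x)=\varphi_i(s,a,s')\pi(a'|s'),\qquad r_i(x)=\sum_{s'}\varphi_i(s,a,s')\phi(s,a,s').$$
We call $(\mathcal S,\mathcal A,\varphi,\phi,\pi)$ a *problem*. With $P_{\mathbf p}=\sum_ip_iP_i$, the SFs of $\pi$ under $\mathbf p$ are $\psi_{\mathbf p}=(I-\gamma P_{\mathbf p})^{-1}\sum_ip_ir_i$. The robust SFs of Nikulski et al. (2026) are the solution $\tau(x)\in\mathbb R^k$ of
$$\tau_i(x)=r_i(x)+\gamma\sum_{x'}P_i(x'|x)\,\mathbf q^\top\tau(x').\tag{1}$$

### 2.2 Temporal-Difference Training

Algorithm 1 of Nikulski et al. (2026) draws a fresh training task $\mathbf p$ at each step and observes a transition from it. For a table $\theta(x)\in\mathbb R^k$ in the role of $\tilde\tau$, its TD error is
$$\delta=\phi(s,a,s')+\gamma\,\mathbf p^\top\theta(x')-\mathbf p^\top\theta(x),\qquad x'\sim P_{\mathbf p}(\cdot|x).\tag{2}$$

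We study its policy-evaluation step, in which $\pi$ is frozen and $\mathbf p$ is drawn independently of $x$. The law $\mu$ of $\mathbf p$ is the *design*. We assume that it has finite support and that $G=\mathbb E_\mu[\mathbf p\mathbf p^\top]$ is invertible.

The **fitted iteration** is the idealized version with a target network:
$$\theta_{n+1}(x)=\arg\min_{\vartheta\in\mathbb R^k}\mathbb E\big[(\phi+\gamma\,\mathbf p^\top\theta_n(x')-\mathbf p^\top\vartheta)^2\,\big|\,x\big].\tag{3}$$
With several reward features, and reward weights that span their space and are drawn independently of $\mathbf p$, each column of the table follows Eq. 3.

The **online iteration** is
$$\theta_{t+1}=\theta_t+\alpha_t\delta_t\,W(e_{x_t}\otimes\mathbf p_t),\tag{4}$$
where $e_x$ is a coordinate vector and $W$ is symmetric positive definite. The choice $W=I$ is the plain semi-gradient step. Actions come from a fixed behavior policy under which $(x_t)$ is irreducible, and $D$ is the diagonal matrix of its stationary distribution. The step sizes are positive and nonincreasing, with $\sum\alpha_t=\infty$, $\sum\alpha_t^2<\infty$ and $\alpha_0\|W\|<1/2$.

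Our counterexamples have a single action, so the restrictions on the policies play no role in them.

## 3 The Radius of a Design

Define
$$A_i=G^{-1/2}\,\mathbb E_\mu[p_i\,\mathbf p\mathbf p^\top]\,G^{-1/2},\qquad i=1,\dots,k.$$
These matrices are positive semidefinite and sum to $I$. Identify $v\in\mathbb R^k$ with the linear function $\mathbf p\mapsto\mathbf p^\top G^{-1/2}v$, which is an isometry into $L^2(\mu)$. Then $A_i$ multiplies a linear function by $p_i$ and projects the result back onto linear functions. We call it the *compression* of $p_i$.

**Proposition 1.** *Let $v(x)=G^{1/2}\theta(x)$, $\bar r(x)=G^{1/2}r(x)$ and $T=\sum_iP_i\otimes A_i$. The fitted iteration is $v_{n+1}=\bar r+\gamma Tv_n$. At a fixed table, the stationary mean of the online update direction is $W(D\otimes G^{1/2})(\bar r+\gamma Tv-v)$.*

In a single task, a sequence $\omega=i_1\cdots i_n$ of basis kernels has probability $p_{i_1}\cdots p_{i_n}$. Training replaces this number by the matrix $A_\omega$. These matrices still sum to $I$, but they may do so through cancellation. The next quantity measures how fast the cancellation grows.

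**Definition 1.** The *radius* and the *commutator size* of $\mu$ are
$$\varrho=\lim_{n\to\infty}\Big(\sum_{|\omega|=n}\|A_\omega\|\Big)^{1/n},\qquad \chi=\max_{i,j}\|[A_i,A_j]\|.$$

The limit exists by submultiplicativity, and $\varrho\ge1$. Up to normalization, $\varrho$ is the $L_1$ joint spectral radius (Jia, 1995; Wang, 1996; Protasov, 1997).

## 4 Convergence of Training

Our first result identifies the critical discount factor as $1/\varrho$.

**Theorem 1.** *Fix a design $\mu$ and a discount $\gamma<1$.*

1. *If $\gamma\varrho<1$, then on every problem the fitted iteration converges geometrically to its unique fixed point. The online iteration with $W=I\otimes G^{-1}$ converges to the same point almost surely.*
2. *If $\gamma\varrho>1$, there is a problem with one action and $\phi\equiv0$ on which the fitted iteration is unbounded for almost every initial table. On that problem, for every $W$ and almost every initial table, the online iteration is almost surely unbounded.*

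In part 2 the true SFs are zero, so they are exactly representable. The proof arranges that $\det(I-\gamma T)<0$. Neither preconditioning nor reweighting the states can change the sign of this determinant.

The radius is a limit of exponentially large sums. Our second result shows that products of length two already determine the order of $\varrho-1$. Let $p_{\min}$ be the smallest coordinate of any training task.

**Theorem 2.** *There are constants $c_k,C_k>0$, depending only on $k$, such that every design satisfies*
$$c_k\,\chi\;\le\;\varrho-1\;\le\;\frac{C_k}{p_{\min}}\,\chi,$$
*where the upper bound assumes $p_{\min}>0$. For every design, $\varrho=1$ if and only if $\chi=0$.*

Thus, for fixed $k$ and $p_{\min}$ bounded below, the critical value of the horizon $1/(1-\gamma)$ is $\varrho/(\varrho-1)=\Theta(1/\chi)$.

The condition $\chi=0$ has a classical meaning. A *Gaussian cubature rule* of degree three for $\mu$ is a distribution on $k$ points, called nodes, with the same moments as $\mu$ up to order three.

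**Corollary 1.** *The fitted iteration converges on every problem, for every $\gamma<1$ and every initial table, if and only if $\mu$ has such a rule. In that case the nodes $\lambda_1,\dots,\lambda_k$ lie in $\Delta_k$, and the limit is the linear interpolant of the true SFs at the nodes:*
$$\lambda_a^\top\theta_\infty(x)=\psi_{\lambda_a}(x),\qquad a=1,\dots,k.$$
*This always holds when $k=2$, and when there are exactly $k$ training dynamics.*

The nodes need not be training tasks. For a symmetric design with $k=2$, they lie one standard deviation on either side of the mean. For $k\ge3$, symmetry rules out such a rule.

**Corollary 2 (Area law).** *If $\mu$ is symmetric about its mean and has covariance $\Sigma$, then*
$$\chi=\max_{i,j}\sqrt{\Sigma_{ii}\Sigma_{jj}-\Sigma_{ij}^2}.$$
*In particular, every symmetric design with $k\ge3$ diverges on some problem at some $\gamma<1$.*

Finally, we determine how small the threshold can be.

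**Proposition 2.** *Every design has $\varrho\le\sqrt k$. If $k=3n$ with $n$ a power of two, some design has $\varrho\ge(\sqrt n-1)/4$.*

## 5 Examples

The following examples are exact calculations.

### 5.1 One dynamics parameter

The Gridworld of Nikulski et al. (2026) varies one slip probability, so it can be written with $k=2$. By Cor. 1, the fitted iteration is then stable for any design.

The limit is in general different from $\tau$, because Eq. 2 bootstraps with $\mathbf p$ while Eq. 1 bootstraps with $\mathbf q$. Suppose the only reward is $1$ on the second transition, paid when the first two transitions both use $\varphi_1$. At the initial state, $\psi_{\mathbf p}=\gamma p_1^2$ and $\mathbf p^\top\tau=\gamma p_1q_1$. Training on two distinct positive values $p_1\in\{a,b\}$ gives
$$\mathbf p^\top\theta_\infty=\gamma\big((a+b)p_1-ab\big),$$
which differs from $\gamma p_1q_1$ as a function of $p_1$, whatever $\mathbf q$ is. So the approximation term in their transfer bound need not vanish with unlimited data.

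### 5.2 Two dynamics parameters

Let $k=3$, and let $(p_1,p_2)$ be uniform on the grid $\{0,\tfrac12\}^2$. In the orthonormal basis $1,\,4p_1-1,\,4p_2-1$,
$$4A_1=\begin{pmatrix}1&1&0\\1&1&0\\0&0&1\end{pmatrix},\quad 4A_2=\begin{pmatrix}1&0&1\\0&1&0\\1&0&1\end{pmatrix},\quad 16(A_1A_2+A_2A_1)=\begin{pmatrix}2&2&2\\2&2&1\\2&1&2\end{pmatrix}.$$

Take eight states, each consisting of a sign and a memory that is empty or holds an index in $\{1,2,3\}$. Kernel $i$ writes $i$ into an empty memory. If the memory holds $j$, kernel $i$ clears it, and flips the sign exactly when $\{i,j\}=\{1,2\}$. Lem. 2 gives
$$\det(I-\gamma T)=(1-\gamma^2)^3\det(I-\gamma^2Z),\qquad Z=I-2(A_1A_2+A_2A_1).$$
The eigenvalues of $Z$ are $7/8$ and $(11\pm\sqrt{33})/16$. The determinant is therefore negative, and the conclusions of Thm. 1(2) hold, whenever
$$\gamma>4\big/\sqrt{11+\sqrt{33}}\approx0.9775.$$

Now consider any grid $p_1=\bar p_1\pm h_1$, $p_2=\bar p_2\pm h_2$ that stays a fixed distance from the boundary of $\Delta_3$. Its regression matrix has absolute row sums $3/2$, so the usual maximum-norm argument certifies only $\gamma<2/3$. By Cor. 2, $\chi=h_1h_2$, and the true threshold is $1-\Theta(h_1h_2)$, uniformly in the aspect ratio.

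## 6 Discussion

**Source of the instability.** The online counterexamples follow a single trajectory with a single action. However, the states are visited according to the mean kernel, while the bootstrap holds the drawn task fixed. The update is therefore off-policy for the chain on pairs $(x,\mathbf p)$.

**Other task embeddings.** One can replace $\mathbf p^\top\theta(x)$ by $f(\mathbf p)^\top\theta(x)$ for any $f:\Delta_k\to\mathbb R^m$ with invertible Gram matrix. Thm. 2 and the fitted statements of Thm. 1 still hold (Rem. 2).

**Remedies.** Two changes make the fitted iteration stable for all $\gamma<1$. The first is to bootstrap with $\mathbf q^\top\theta(x')$. The mean target is then linear in $\mathbf p$, and Eq. 3 becomes the fixed-point iteration of Eq. 1, a $\gamma$-contraction in the maximum norm. The second applies when $\mathbf p$ is affine in independently sampled parameters: let $f$ list the products of all subsets of these parameters. Their compressions act on different tensor factors, so $\chi=0$.

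**Limitations.** The constants in Thm. 2 are not optimized in $k$, and we do not treat the boundary case $\gamma\varrho=1$. Our convergence guarantees do not cover changing greedy policies, task-dependent exploration, neural networks, or the online iteration with $W=I$.

## Appendix A. Theoretical Results

We first express $\varrho$ through norms and realize signed sums of words by Markov chains, which gives Thm. 1 (Lems. 1–3). We then prove the lower bound of Thm. 2 (Lems. 4–7) and its upper bound (Lems. 8–9). The corollaries and Prop. 2 come last.

**Remark 1 (Notation).** In the lemmas, $A_1,\dots,A_k$ are arbitrary real positive semidefinite $m\times m$ matrices with sum $I$, unless stated otherwise. The main text has $m=k$. A norm $N$ on $\mathbb R^m$ is *$R$-admissible* if $\sum_iN(A_iv)\le R\,N(v)$ for all $v$.

### Proof of Prop. 1

Averaging first over the transition and then over $\mathbf p$,
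$$\mathbb E[\delta\,\mathbf p\mid x]=Gr(x)+\gamma\sum_i\mathbb E[p_i\mathbf p\mathbf p^\top](P_i\theta)(x)-G\theta(x)=G^{1/2}(\bar r+\gamma Tv-v)(x).$$
This gives the online direction. The same computation, with $\theta_n$ in the bootstrap and $\theta_{n+1}$ in the last term, gives the normal equations of Eq. 3. $\square$

**Lemma 1.** *If an $R$-admissible norm exists, then $\varrho\le R$. One exists for every $R>\varrho$. Moreover, $\sum_{|\omega|=n}\|A_\omega\|\ge\varrho^n$ for all $n$.*

*Proof.* Admissibility gives $\sum_{|\omega|=n}N(A_\omega v)\le R^nN(v)$. Summing over a basis and using equivalence of norms proves the first claim. For $R>\varrho$, the norm
$$N(v)=\sum_{n\ge0}R^{-n}\sum_{|\omega|=n}\|A_\omega v\|$$
satisfies $\sum_iN(A_iv)=R(N(v)-\|v\|)$. The last claim is Fekete's lemma. $\square$

Let $\mathcal Z_n=\{\sum_{|\omega|=n}F(\omega)A_\omega:\ |F|\le1\}$. This set is closed under transposition, and $\mathcal Z_n\mathcal Z_{n'}\subset\mathcal Z_{n+n'}$.

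**Lemma 2 (Sign chains).** *For every $Z\in\mathcal Z_n$ there are finite Markov kernels $P_1,\dots,P_k$ with*
$$\det(I-\gamma T)=(1-\gamma^n)^m\det(I-\gamma^nZ).$$
*If $Z\ne I$, every mixture of them with positive weights is irreducible.*

*Proof.* Write $Z=\sum F(\omega)A_\omega$. A state is a sign together with a word of length less than $n$. Kernel $P_i$ appends the letter $i$. When this completes a word $\omega$ of length $n$, the word is erased and the sign flips with probability $(1-F(\omega))/2$. If $Z\ne I$, some flip has positive probability, which gives irreducibility.

The block of $T$ on states with a nonempty word is nilpotent. Eliminating it by a Schur complement leaves the two states with the empty word:
$$\det(I-\gamma T)=\det\left(I-\frac{\gamma^n}{2}\begin{pmatrix}I+Z&I-Z\\I-Z&I+Z\end{pmatrix}\right).$$
Half the block matrix acts as $I$ on vectors $(v,v)$ and as $Z$ on vectors $(v,-v)$. $\square$

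The next lemma is a form of the ODE method (Kushner and Clark, 1978).

**Lemma 3.** *Let $\theta_{t+1}=\theta_t+\alpha_t(b_t-M_t\theta_t)$, where $(M_t,b_t)$ is a function of a finite irreducible Markov chain, with stationary mean $(M,b)$. Let the step sizes be positive and nonincreasing, with $\sum\alpha_t=\infty$, $\sum\alpha_t^2<\infty$ and $\alpha_t\|M_t\|<1$.*

1. *If all eigenvalues of $M$ have positive real part, then $\theta_t\to M^{-1}b$ almost surely.*
2. *If one has negative real part, then for almost every $\theta_0$ the iterates are almost surely unbounded.*

*Proof.* Append a constant coordinate, so that the recursion reads $\hat\theta_{t+1}=(I-\alpha_t\hat M_t)\hat\theta_t$ with mean matrix $\hat M$. By the Poisson equation, $\hat M_t-\hat M$ is a bounded martingale difference plus a bounded telescoping term. Hence the tails $E_t=\sum_{u\ge t}\alpha_u(\hat M_u-\hat M)$ exist and tend to zero almost surely. On such a path,
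$$(I-E_{t+1})(I-\alpha_t\hat M_t)(I-E_t)^{-1}=I-\alpha_t\hat M+o(\alpha_t).$$
Cut time into consecutive windows whose step sizes have sum tending to a fixed $L$. By the display, the affine map of the recursion over a window tends to the time-$L$ flow of $\dot\theta=b-M\theta$. The approximation by the flow is also uniform over partial windows. For part 1, choose $L$ with $\|e^{-LM}\|<1/2$.

For part 2, write $y=y_++y_0$, where $y_+$ is the component in the generalized eigenspaces with negative real part. For large $L$, the map $e^{-LM}$ multiplies $\|y_+\|$ by at least some $\Lambda\ge4$, and $\|y_0\|$ by at most $\Lambda/2$. Every sufficiently close matrix preserves the cone $\|y_0\|\le\|y_+\|$ and at least doubles $\|y_+\|$ on it.

All factors $I-\alpha_tM_t$ are invertible, so their products are unbounded. The initial points with bounded iterates thus form an empty set or a proper affine subspace. Fubini's theorem finishes the proof. $\square$

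### Proof of Theorem 1

By Prop. 1, the online iteration fits Lem. 3 with $\|M_t\|\le2\|W\|$ and
$$M=W(D\otimes G^{1/2})(I-\gamma T)(I\otimes G^{1/2}).\tag{5}$$

**Part 1.** Choose $\varrho<R<1/\gamma$ and an $R$-admissible norm $N$, with dual norm $N^*$. Since the $A_i$ are symmetric,
$$N^*\Big(\sum_iA_iy_i\Big)=\max_{N(u)\le1}\sum_i(A_iu)^\top y_i\le R\max_iN^*(y_i).$$
Each $P_i$ takes convex combinations, so $T$ has operator norm at most $R$ for the norm $\max_xN^*(v(x))$. The fitted iteration is therefore a contraction.

For $W=I\otimes G^{-1}$, the matrix $M$ is similar to $(D\otimes I)(I-\gamma T)$. In the same norm, this differs from $I$ by at most $1-(1-\gamma R)\min_xD_{xx}<1$. Its eigenvalues have positive real part, and Lem. 3 applies.

**Part 2.** We construct a rank-one element of some $\mathcal Z_n$ with a large eigenvalue. Let $\mathfrak A$ be the algebra generated by the $A_i$. It contains $I$ and is closed under transposition, so it equals its double commutant.

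For a linear function $u$, let $A(u)$ be its compression, a linear combination of the $A_i$. Then $A(u)v=A(v)u$, and $A(u)e=u$ for the constant function $e=\sum_ip_i$. If $K$ commutes with $\mathfrak A$, then
$$Ku=KA(u)e=A(u)Ke=A(Ke)u.$$
So $K=A(Ke)$ is symmetric. The commutant is thus an algebra of symmetric matrices. It is therefore commutative, and has an orthonormal joint eigenbasis $u_1,\dots,u_k$. Each $u_au_a^\top$ commutes with it, and so lies in $\mathfrak A$.

Since $A_\omega=\sum_iA_\omega A_i$, the words of one sufficiently large length $L$ span $\mathfrak A$. Hence there is $c>0$ with $c\,u_au_a^\top\in\mathcal Z_L$ for all $a$.

By Lem. 1, for each $n$ there are $a,b$ with $\sum_{|\omega|=n}|u_b^\top A_\omega u_a|\ge\varrho^n/k^2$. Taking $F$ to be the signs of these entries gives $Z\in\mathcal Z_n$ with $\|Zu_a\|\ge\varrho^n/k^2$. The matrix $Z'=c\,Z^\top Zu_au_a^\top\in\mathcal Z_{2n+L}$ has rank one, so
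$$\det(I-\gamma^{2n+L}Z')=1-c\gamma^{2n+L}\|Zu_a\|^2\le1-c\gamma^Lk^{-4}(\gamma\varrho)^{2n}.$$
This is negative for large $n$. Lem. 2 then gives a one-action problem with $\det(I-\gamma T)<0$. Its mean kernel is irreducible, since invertibility of $G$ forces $\mathbb E p_i>0$ for all $i$.

The function $t\mapsto\det(I-tT)$ vanishes somewhere in $(0,\gamma)$, so $\gamma T$ has an eigenvalue above one. This proves the fitted claim. By Eq. 5, $\det M<0$ for every $W$. So $M$ has a negative eigenvalue, and Lem. 3 proves the online claim. $\square$

### The lower bound in Theorem 2

An admissible norm can be arbitrarily far from Euclidean, so we need an argument that is uniform over all norms.

**Definition 2 (Defect).** For a norm $N$ and a matrix $X$, let
$$\Phi(X)=\sup_{v\ne0}\frac{N(v+Xv)+N(v-Xv)}{2N(v)}-1.$$

The function $\Phi$ is nonnegative, even and convex. It vanishes at $tI$ for $|t|\le1$, and it does not increase under restriction to an invariant subspace.

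**Lemma 4.** *Let $\Phi(X_t)\le\eta$ for $t=1,\dots,n$, let $\sigma$ be uniform on $\{\pm1\}^n$, and let $|F|\le1$. Then $Y=\mathbb E[F(\sigma)\prod_t(I+\sigma_tX_t)]$ has $\Phi(Y)\le(1+\eta)^n-1$. In particular, this holds for $Y=X_1\cdots X_n$.*

*Proof.* We have $I\pm Y=\mathbb E[(1\pm F)\prod_t(I+\sigma_tX_t)]$, and $1\pm F\ge0$. Hence
$$\tfrac12\big(N(v+Yv)+N(v-Yv)\big)\le\mathbb E\,N\Big(\prod_t(I+\sigma_tX_t)v\Big)\le(1+\eta)^nN(v).$$
For the last claim, take $F=\prod_t\sigma_t$. $\square$

**Lemma 5 (Amplification).** *There are $c,C>0$, depending only on $m$, with the following property. If $0<s\le1$, $\|X\|\le s$ and $\Phi(X)\le\eta\le s^2$, then $U=X/s$ satisfies $\Phi(cU^j)\le C\eta/s^2$ for $0\le j<m$.*

*Proof.* Take $n=m\lceil s^{-2}\rceil$, so that $m\le ns^2\le2m$. Let $\mathcal K$ be the compact convex set of matrices $Y$ in Lem. 4 with all $X_t=X$. Its members have defect at most $e^{n\eta}-1\le2me^{2m}\eta/s^2$. It suffices to show that $cU^j\in\mathcal K$.

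Let $\ell$ be a linear functional on matrices, and put $b=\max_{j<m}|\ell(U^j)|$. Then $\max_{\mathcal K}\ell=\mathbb E|g|$, where
$$g(\sigma)=\ell\Big(\prod_t(I+\sigma_tX)\Big)=\sum_{j=0}^ns^j\ell(U^j)\,\mathrm e_j(\sigma).$$
Here the elementary symmetric polynomials $\mathrm e_j$ are orthogonal, with $\mathbb E\,\mathrm e_j^2=\binom nj$. Since $\binom nj\ge(n/j)^j\ge s^{-2j}$ for $1\le j<m$, we get $\mathbb Eg^2\ge b^2$.

The absolute values of the coefficients of the characteristic polynomial of $U$ sum to at most $2^m$. Cayley–Hamilton then gives $|\ell(U^j)|\le2^{mj}b$ for all $j$. The inequality of Bonami (1970) states that a degree-$j$ polynomial $h$ in independent uniform signs has $(\mathbb Eh^4)^{1/4}\le3^{j/2}(\mathbb Eh^2)^{1/2}$. Therefore
$$(\mathbb Eg^4)^{1/4}\le b\sum_{j\ge0}\frac{(6m4^m)^{j/2}}{\sqrt{j!}}=:C'b.$$
Hölder's inequality, $\mathbb Eg^2\le(\mathbb E|g|)^{2/3}(\mathbb Eg^4)^{1/3}$, yields $\mathbb E|g|\ge b/C'^2$. So no functional separates $U^j/C'^2$ from $\mathcal K$, and we take $c=1/C'^2$. $\square$

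The next lemma says that a projection with small defect forces the unit ball to have nearly sharp corners. This is the source of the linear dependence on $\chi$.

**Lemma 6 (Corners).** *Let $\Pi$ be a projection, let $Z$ map its range into its kernel, and let $0<c\le1/2$. If $\Phi(c\Pi)\le\epsilon$ and $\Phi(Z)\le\epsilon$, then $N(Zu)\le121c^{-2}\epsilon\,N(u)$ for all $u$ in the range of $\Pi$.*

*Proof.* Normalize $N(u)=1$, and assume $Zu=hy$ with $h>0$ and $N(y)=1$. The function
$$g(t)=\tfrac12\big(N(u+ty)+N(u-ty)\big)$$
is convex, with $\max(1,t)\le g(t)\le1+t$ for $t\ge0$ and $g(h)\le1+\epsilon$. Its right derivative therefore satisfies
$$g'(h/2)\le2\epsilon/h,\qquad g'(2)\ge1/2.\tag{6}$$

Apply $\Phi(c\Pi)\le\epsilon$ to $u+ty$ and to $u-ty$, and average. For $0<t\le2$,
$$\frac{1+c}2\,g\Big(\frac t{1+c}\Big)+\frac{1-c}2\,g\Big(\frac t{1-c}\Big)-g(t)\le3\epsilon.$$
The left side is unchanged if we subtract from $g$ its right tangent at $t$. With $t'=(1+c/2)t$, convexity then bounds it below by
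$$\frac{1-c}2\Big(\frac t{1-c}-t'\Big)\big(g'(t')-g'(t)\big)\ge\frac{ct}4\big(g'(t')-g'(t)\big).$$
So $g'(t')-g'(t)\le12\epsilon/(ct)$. Summing over the points $t=(h/2)(1+c/2)^j\le2$, $j\ge0$, gives
$$g'(2)-g'(h/2)\le\frac{24\epsilon}{ch}\Big(1+\frac2c\Big)\le\frac{60\epsilon}{c^2h}.$$
With Eq. 6, this gives $h\le(4+120c^{-2})\epsilon\le121c^{-2}\epsilon$. $\square$

**Lemma 7.** *For each $m$ there is $K_m>0$ such that, for every norm on $\mathbb R^m$ and all symmetric $X,Y$ with $\|X\|,\|Y\|\le1$,*
$$\|[X,Y]\|\le K_m\max\big(\Phi(X),\Phi(Y)\big).$$

*Proof.* We use induction on $m$, the case $m=1$ being trivial. All constants below depend only on $m$. Let $\eta$ be the larger defect.

*Centering.* Replace $X$ by $(X-aI)/2$, where $a$ is the midpoint of its extreme eigenvalues, and do the same for $Y$. This divides the commutator by four and does not increase the defects. By symmetry, assume $s=\|X\|\ge\|Y\|$ and $s>0$. Since $\|[X,Y]\|\le2s^2$, we may assume that $\eta/s^2$ is below any fixed positive constant. Put $U=X/s$ and $V=Y/s$.

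*A spectral projection.* The spectrum of $U$ contains $\pm1$, so it has a gap of length at least $2/m$. Let $\Pi$ be the spectral projection above the gap, and let $\Pi'=I-\Pi$. We claim that $\Pi$ is a combination of $I,U,\dots,U^{m-1}$ with bounded coefficients.

To see this, write $\Pi=\frac1{2\pi\mathrm i}\oint(\zeta I-U)^{-1}d\zeta$, over the circle whose diameter joins the middle of the gap to the point $2$. On this circle the characteristic polynomial $h$ of $U$ has $|h(\zeta)|\ge m^{-m}$. By Cayley–Hamilton, $h(\zeta)(\zeta I-U)^{-1}$ is the polynomial $(h(\zeta)-h(y))/(\zeta-y)$ evaluated at $y=U$. It has degree less than $m$ and bounded coefficients, which proves the claim.

By Lem. 5 and convexity, there is a constant $0<c\le1/2$ such that $cU$, $cV$, $c\Pi$ and $c\Pi'$ have defect $O(\eta/s^2)$. By Lem. 4, so do their threefold products. Let $\epsilon=O(\eta/s^2)$ bound all these defects.

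*Off-diagonal blocks.* Apply Lem. 6 to $Z=c^3\Pi'V\Pi$ with the projection $\Pi$, and to $Z^\top$ with the projection $\Pi'$. On the range of $\Pi$, this gives $N(Z^\top Zu)\le O(\epsilon^2)N(u)$. Taking $u$ to be a top eigenvector of $Z^\top Z$ shows that $\|Z\|=O(\epsilon)$. Hence $\|\Pi'V\Pi\|=O(\epsilon)$.

*Diagonal blocks.* Restrict $cU$ and $c^3\Pi V\Pi$ to the range of $\Pi$, which has dimension less than $m$. The induction hypothesis gives $\|[U,\Pi V\Pi]\|=O(\epsilon)$. The same holds for $\Pi'$.

Adding the four blocks gives $\|[U,V]\|=O(\eta/s^2)$. Multiplying by $s^2$ completes the induction. $\square$

### The upper bound in Theorem 2

**Lemma 8.** *Let $A_1,\dots,A_k$ be any symmetric $m\times m$ matrices whose commutators have norm at most $\chi>0$. There is an orthonormal basis $(u_a)$ with $\operatorname{dist}(A_iu_a,\mathbb Ru_a)\le L_m\sqrt\chi$ for all $i,a$, where $L_m$ depends only on $m$.*

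*Proof.* If every spectrum has diameter at most $\sqrt\chi$, any orthonormal basis works. Otherwise some $A_j$ has a spectral gap of length at least $\sqrt\chi/m$. Let $\Pi$ be the spectral projection above it.

In an eigenbasis of $A_j$, the commutator bound shows that each entry of $A_i$ across the gap is at most $m\sqrt\chi$ in absolute value. So $E_i=(I-\Pi)A_i\Pi$ has norm at most $m^2\sqrt\chi$. The identity
$$[\Pi A_i\Pi,\Pi A_l\Pi]=\Pi[A_i,A_l]\Pi-E_i^\top E_l+E_l^\top E_i$$
bounds the commutators on the range of $\Pi$ by $(1+2m^4)\chi$, and the same bound holds on its kernel. Apply induction in both subspaces. Restoring the off-diagonal blocks adds at most $m^2\sqrt\chi$ to each distance. $\square$

**Lemma 9.** *If $\chi>0$ and $A_i\succeq p_{\min}I\succ0$ for all $i$, then*
$$\varrho\le1+2mk^3(1+kL_m^2)\,\chi/p_{\min}.$$

*Proof.* We build an admissible norm as a sum of $m$ Hilbert norms. Fix a vector $u_a$ from Lem. 8, and define
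$$\lambda_i=u_a^\top A_iu_a,\quad B_i=A_i-\lambda_iI,\quad Q=\chi I+\sum_iB_i^2,\quad N_a(v)=\chi\|Q^{-1}v\|.$$
Then $\lambda_i\ge p_{\min}$, $\sum_i\lambda_i=1$ and $\sum_iB_i=0$. We also have $\|Q^{-1/2}\|\le\chi^{-1/2}$, $\|B_iQ^{-1/2}\|\le1$, and
$$\chi\,v^\top Q^{-1}v\le\|v\|\,N_a(v).\tag{7}$$

With $C_{ij}=[A_i,A_j]$,
$$Q^{-1}B_iQ^{1/2}=B_iQ^{-1/2}+\sum_{j\ne i}Q^{-1}(C_{ij}B_j+B_jC_{ij})Q^{-1/2}.$$
Each of the $2k-1$ products on the right has norm at most one. Together with Eq. 7, this gives $N_a(B_iv)^2\le4k^2\chi\|v\|N_a(v)$.

Now apply Cauchy–Schwarz with weights $\lambda_i$. The cross terms cancel because $N_a$ is a Hilbert norm and $\sum_iB_i=0$:
$$\Big(\sum_iN_a(A_iv)\Big)^2\le\sum_i\frac{N_a(\lambda_iv+B_iv)^2}{\lambda_i}=N_a(v)^2+\sum_i\frac{N_a(B_iv)^2}{\lambda_i}.$$
The last sum is at most $4k^3\chi\|v\|N_a(v)/p_{\min}$. Taking square roots,
$$\sum_iN_a(A_iv)\le N_a(v)+2k^3\chi\|v\|/p_{\min}.\tag{8}$$

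Finally, $u_a^\top Qu_a\le(1+kL_m^2)\chi$ by Lem. 8. Cauchy–Schwarz and Eq. 7 give
$$(u_a^\top v)^2\le(u_a^\top Qu_a)(v^\top Q^{-1}v)\le(1+kL_m^2)\|v\|N_a(v).$$
Summing over $a$ shows that $N=\sum_aN_a$ satisfies $\|v\|\le(1+kL_m^2)N(v)$. Sum Eq. 8 over $a$ and apply Lem. 1. $\square$

### Proof of Theorem 2

Let $R>\varrho$ and let $N$ be $R$-admissible. The matrix $X_i=2A_i-I$ has $\|X_i\|\le1$, and
$$\tfrac12\big(N(v+X_iv)+N(v-X_iv)\big)=N(A_iv)+N\Big(\sum_{j\ne i}A_jv\Big)\le R\,N(v).$$
So $\Phi(X_i)\le R-1$, and Lem. 7 gives $4\chi\le K_m(R-1)$. Letting $R\downarrow\varrho$ proves the lower bound.

If $\chi=0$, the $\ell_1$ norm in a joint eigenbasis is $1$-admissible, so $\varrho=1$. If $\chi>0$, the upper bound is Lem. 9, since $A_i\succeq p_{\min}I$. $\square$

### Proof of Corollary 1

By Thms. 1 and 2, convergence for all $\gamma<1$ is equivalent to $\chi=0$. The equivalence of $\chi=0$ with cubature is classical (Xu, 1994; Degani et al., 2005), and we include the short argument.

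Suppose $\chi=0$. Take an orthonormal basis with $A_iu_a=\lambda_{a,i}u_a$, so that $\lambda_a\in\Delta_k$. With $e$ the constant function,
$$\mathbb E[p_ip_jp_l]=e^\top A_iA_jA_le=\sum_a(u_a^\top e)^2\lambda_{a,i}\lambda_{a,j}\lambda_{a,l}.$$
Summing over indices gives the lower moments, so this is a cubature rule.

Conversely, suppose a rule exists. Replacing $\mu$ by it changes neither $G$ nor the $A_i$. Its $k$ nodes are linearly independent, because $G$ is invertible. Every function on them is therefore linear, and $A_i$ is exact multiplication by $p_i$. Hence the $A_i$ commute, and the nodes are their joint eigenvalues, which lie in $\Delta_k$.

Regression on these nodes is interpolation. So $\lambda_a^\top\theta_n$ follows ordinary policy evaluation under $P_{\lambda_a}$, and converges to $\psi_{\lambda_a}$. For $k=2$, $A_2=I-A_1$ commutes with $A_1$. A design on $k$ points is its own rule. $\square$

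### Proof of Corollary 2

Let $\xi_i$ represent the function $p_i-\mathbb Ep_i$. Then $\xi_i\perp e$ and $\xi_i^\top\xi_j=\Sigma_{ij}$. Third central moments vanish, so
$$A_i=(\mathbb Ep_i)I+e\xi_i^\top+\xi_ie^\top,\qquad[A_i,A_j]=\xi_i\xi_j^\top-\xi_j\xi_i^\top.$$
The norm of the last matrix is the area of the parallelogram spanned by $\xi_i$ and $\xi_j$. The $\xi_i$ span a space of dimension $k-1$, so some such area is positive when $k\ge3$. $\square$

### Proof of Prop. 2

Since $A_i^2\preceq A_i$, we have $\sum_i\|A_iv\|\le\sqrt k\,(\sum_iv^\top A_iv)^{1/2}=\sqrt k\,\|v\|$. This proves the upper bound.

For the lower bound, let $y_1,\dots,y_{2n}$ be the standard basis of $\mathbb R^n$ followed by a normalized Hadamard basis. Then $\sum_jy_jy_j^\top=2I$, and $\sum_l|y_j^\top y_l|=1+\sqrt n$ for each $j$. Draw $J\in\{1,\dots,2n\}$ and a sign $\sigma$ uniformly and independently, and set
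$$p_{2n+l}=\frac{1+\sigma y_{J,l}}{4n}\quad(l\le n),\qquad p_j=\frac{\mathbb 1\{J=j\}}2+\frac1{4n}-\frac1{2n}\sum_{l\le n}p_{2n+l}\quad(j\le2n).$$
These coordinates are nonnegative and sum to one. They span the $2n$ indicators $\mathbb 1\{J=j\}$ and the $n$-dimensional space of functions $g_y=\sigma y_J^\top y$. So $G$ is invertible.

Let $B_j$ be the compression of $\mathbb 1\{J=j\}$. Functions that are odd in $\sigma$ are orthogonal to the indicators, and $\mathbb E[g_yg_{y'}]=y^\top y'/n$. Hence $B_jg_y=\frac12(y_j^\top y)\,g_{y_j}$. The definition of $p_j$ gives
$$\tfrac12B_j=A_j-\tfrac1{4n}I+\tfrac1{2n}\sum_{l\le n}A_{2n+l},$$
so every $R$-admissible norm satisfies $\sum_jN(B_jv)\le(2R+1)N(v)$. Summing this over $v=g_{y_1},\dots,g_{y_{2n}}$ gives $(1+\sqrt n)/2\le2R+1$. Lem. 1 completes the proof. $\square$

**Remark 2 (General embeddings).** For $f:\Delta_k\to\mathbb R^m$, put $G=\mathbb E[ff^\top]$ and $A_i=G^{-1/2}\mathbb E[p_iff^\top]G^{-1/2}$. The linear part of the fitted iteration is again $\gamma T$. The contraction argument and the proof of Thm. 2 are unchanged, with constants depending on $m$ and $k$.

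For divergence, choose $Z\in\mathcal Z_n$ with $\|Z\|\ge\varrho^n/m^2$ as in the proof of Thm. 1, using any orthonormal basis. If $\gamma\varrho>1$ and $n$ is large, $Z^\top Z\in\mathcal Z_{2n}$ has an eigenvalue above $\gamma^{-2n}$. By Lem. 2, the corresponding $T$ has an eigenvalue above $1/\gamma$.

## Appendix B. Related Work

The classical divergence examples for TD learning share parameters between states (Baird, 1995; Tsitsiklis and Van Roy, 1997). Here they are shared only between tasks. The closest result is that of Perdomo et al. (2023), who characterize fitted evaluation on a given MDP by the spectral radius of a whitened cross-covariance matrix. In our setting that matrix is $\gamma T$, and the proof of Thm. 1 shows that the supremum of its spectral radius over all problems is $\gamma\varrho$. Ghosh and Bellemare (2020) construct stable representations from a known kernel. Lee and Lim (2026) use the ordinary joint spectral radius to handle policy switching in a fixed MDP. Our radius sums over words instead of maximizing over them, and it involves no kernel.

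The fixed-point equation of Prop. 1 is a stochastic Galerkin projection of the Bellman equation. Such projections are known to lose stability for general linear systems (Pulch and Augustin, 2017). The matrices $A_i$ are the truncated Jacobi matrices of cubature theory (Xu, 1994; Degani et al., 2005), where the obstruction for symmetric measures is also known. The description of $\varrho$ by norms in Lem. 1 is standard (Protasov, 1997). To our knowledge, the connection of these objects to a critical discount factor is new.

Operators with zero defect in Def. 2 commute, by the $L$-structure theory of Cunningham (1960) and Alfsen and Effros (1972). Lem. 7 is a quantitative version for symmetric matrices, linear in the defect and uniform in the norm. The splitting at spectral gaps in Lem. 8 follows the approach of Pearcy and Shields (1979), and the operator $\sum_iB_i^2$ in Lem. 9 is the one that defines the quadratic pseudospectrum (Cerjan et al., 2023). In quantum terminology, the $A_i$ form a measurement and the numbers $u^\top A_\omega u$ are quasiprobabilities of Kirkwood–Dirac type. Noncommutation alone does not make a given such distribution negative (Arvidsson-Shukur et al., 2020). Thm. 2 shows that it does determine, up to the stated constants, the exponential growth rate of their total variation in the worst case over $u$. We are not aware of an earlier two-sided estimate of this kind.
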